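\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\hh}{{\mathsf H}}
\newcommand{\tp}{{\mathsf T}}
\newcommand{\D}{\mathbb D}
\newcommand{\K}{\mathbb K}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{Sharp bounds for the closed loop spectrum at the analytic center
of the discrete-time passivity inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a minimal, strictly passive discrete-time system, the analytic center of the passivity inequality defines a closed loop matrix whose eigenvalues lie in the open unit disk. It is determined here how close they can come to the unit circle when the stabilizing Riccati closed loop has spectral radius at most $r<1$. For a single input their moduli are at most $2r/(1+r^2)$, regardless of the order, and this bound is attained for every odd order. The proof rests on a bisector theorem for the critical points of finite Blaschke products. For $m\ge2$ inputs and order at most $n$, where $n\ge 2m$, the worst-case distance to the unit circle is $(1-r)^2/n^2$ up to absolute constant factors. In particular, two-input systems of arbitrarily large order $n$ are constructed whose Riccati closed loop is nilpotent, while the closed loop at the analytic center has an eigenvalue within $250/n^2$ of the circle.
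\end{abstract}

\section{Introduction}

We study strictly passive linear systems and the state feedbacks that belong to their certificates of passivity. These certificates are the solutions of a linear matrix inequality (LMI). Two of them are distinguished. One is the stabilizing solution of the algebraic Riccati equation, which lies on the boundary of the solution set. Its closed loop eigenvalues are the stable \emph{spectral zeros} of the system. The other is the \emph{analytic center}, the interior point at which the determinant of the LMI is largest.

Our systems have the form
\begin{equation}\label{sys}
x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k,
\end{equation}
with $A\in\mathbb C^{n\times n}$, $B\in\mathbb C^{n\times m}$, $C\in\mathbb C^{m\times n}$ and $D\in\mathbb C^{m\times m}$. We call \eqref{sys} \emph{admissible} if it is minimal and strictly passive and $\rank B=\rank C=m$. This is the setting of \cite{BMNV}.

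Equations for the analytic center were derived by Genin, Nesterov and Van Dooren \cite{GNV} and by Bankmann, Mehrmann, Nesterov and Van Dooren \cite{BMNV}. A point stressed in \cite{BMNV} is that the closed loop matrix $A_F$ at the center behaves differently in the two time domains. In continuous time its spectrum is purely imaginary, whereas in discrete time it lies strictly inside the unit circle. No estimate of the distance to the circle is given there. Related work \cite{BMV,MV,MVd} concerns the passivity radius, and we are not aware of a bound for this distance in terms of the spectral zeros.

In this paper we determine how far the discrete-time statement can be strengthened. Let $\rho$ denote the spectral radius. For $0\le r<1$, let $\delta_{n,m}(r)$ be the infimum of the \emph{stability margin} $1-\rho(A_F)$ over all admissible systems with $m$ inputs and order at most $n$ whose stable spectral zeros have modulus at most $r$. We prove that
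\begin{equation}\label{main1}
\delta_{n,1}(r)=\frac{(1-r)^2}{1+r^2}\qquad (n\ge1),
\end{equation}
and that there is an absolute constant $c_0$ such that
\begin{equation}\label{main2}
\frac{\pi^2}{32}\,\frac{(1-r)^2}{n^2}\le\delta_{n,m}(r)\le c_0\,\frac{(1-r)^2}{n^2}
\qquad (m\ge2,\ n\ge2m).
\end{equation}
Thus a margin that is independent of the order exists for one input and is lost as soon as there are two. For one input we also confine the eigenvalues of $A_F$ to $n$ explicit disks, one for each stable spectral zero.

The single-input problem turns out to be a question about finite Blaschke products: where can the zeros lie if the critical points are given and one zero is at the origin? That these data determine the zeros is due to Heins \cite{Hei}, and Semmler and Wegert \cite{SW} connected their determination with electrostatics and moment problems. Walsh's theorem \cite{Wal} and its recent asymptotic version \cite{Jat} go in the opposite direction and locate the critical points from the zeros. We prove the analogue for Blaschke products of Szeg\H{o}'s bisector theorem for polynomials \cite{Sze}, which we have not found in the literature.

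Section~\ref{sec:prelim} collects the facts that we use. In Section~\ref{sec:loop} we describe all closed loop matrices that occur at an analytic center. The bounds are derived in Section~\ref{sec:bounds}, and the examples that show their sharpness are constructed in Section~\ref{sec:ex}. Appendix~\ref{app} contains the proof of the bisector theorem.

\section{Preliminaries}\label{sec:prelim}

We write $V^\hh$ for the conjugate transpose, $\|\cdot\|$ for the Euclidean and the spectral norm, $\succ$ and $\succeq$ for the order of Hermitian matrices, and $\imath$ for the imaginary unit. The open unit disk is $\D$, and for $a\in\D$ we set
\[
\varphi_a(z):=\frac{z-a}{1-\bar az},\qquad\text{so that}\qquad
1-|\varphi_a(z)|^2=\frac{(1-|a|^2)(1-|z|^2)}{|1-\bar az|^2}.
\]

\subsection{Passivity, the analytic center and the spectral zeros}

With $R:=D+D^\hh$ and $X=X^\hh$, let
\[
W(X):=\begin{bmatrix}X-A^\hh XA& C^\hh-A^\hh XB\\ C-B^\hh XA& R-B^\hh XB\end{bmatrix}.
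\]
The system is \emph{strictly passive} if $W(X)\succ0$ for some $X\succ0$. When $R_X:=R-B^\hh XB$ is invertible, we put
\[
F:=R_X^{-1}(C-B^\hh XA),\qquad P:=X-A^\hh XA-F^\hh R_XF,\qquad A_F:=A-BF,
\]
which gives
\begin{equation}\label{ldl}
W(X)=\begin{bmatrix}I&F^\hh\\0&I\end{bmatrix}
\begin{bmatrix}P&0\\0&R_X\end{bmatrix}
\begin{bmatrix}I&0\\F&I\end{bmatrix}.
\end{equation}
For an admissible system, $\det W$ has a unique maximizer on $\{X\succ0: W(X)\succ0\}$, the analytic center. By \cite[Section~3.2]{BMNV}, a point of this set is the center if and only if
\begin{equation}\label{center}
A_FP^{-1}A_F^\hh-P^{-1}+BR_X^{-1}B^\hh=0,
\end{equation}
and in that case $\rho(A_F)<1$.

The determinant of the pencil
\[
S(z):=\begin{bmatrix}0&A-zI&B\\ zA^\hh-I&0&C^\hh\\ zB^\hh&C&R\end{bmatrix}
\]
of an admissible system has $n$ zeros $\mu_1,\dots,\mu_n$ in $\D$, counted with multiplicity. These are the stable spectral zeros. They are the closed loop eigenvalues for the stabilizing solution of the Riccati equation $P=0$, see \cite{BMNV,LR}. From now on, $A_F$ always refers to the analytic center.

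\subsection{Inner functions}\label{sec:inner}

A rational $m\times m$ matrix function $\theta$ is \emph{inner} if it is analytic on $\overline\D$ and unitary on the unit circle. Its \emph{degree} is the number of zeros of $\det\theta$ in $\D$. For $m=1$ these functions are the finite Blaschke products.

We use the following standard realization theorem, see e.g.\ \cite{AG}. The inner functions of degree $n$ are exactly the functions
\begin{equation}\label{real}
\theta(z)=\hat D^\hh+z\hat B^\hh(I_n-zK^\hh)^{-1}\hat C^\hh,\qquad
\begin{bmatrix}K&\hat B\\ \hat C&\hat D\end{bmatrix}\text{ unitary},\quad \rho(K)<1,
\end{equation}
and, with a constant $\kappa$ of modulus one, they satisfy
\begin{align}
I-\theta(z)\theta(w)^\hh&=(1-z\bar w)\,\hat B^\hh(I-zK^\hh)^{-1}(I-\bar wK)^{-1}\hat B,\label{kernel}\\
\det\theta(z)&=\kappa\,\det(zI-K)/\det(I-zK^\hh).\label{dettheta}
\end{align}
By \eqref{kernel}, $\rank\hat B=m$ holds if and only if $\|\theta(0)\|<1$.

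\section{The closed loop matrix at the analytic center}\label{sec:loop}

Equation \eqref{center} says that $A_F$ is a contraction in suitable coordinates. We therefore introduce the set
\[
\K_{n,m}:=\{K\in\mathbb C^{n\times n}:\ \|K\|\le1,\ \rho(K)<1,\ \rank(I-KK^\hh)=m\}
\]
and the polynomial
\[
p_K(z,w):=\det\big((z+w)I-K-zwK^\hh\big).
\]
The zeros of $p_K(z,0)$ are the eigenvalues of $K$. For $K\in\K_{n,m}$ we have
\begin{equation}\label{nocircle}
p_K(z,z)\ne0\qquad\text{for }|z|=1.
\end{equation}
Indeed, a unit null vector $x$ would satisfy $\Re(\bar z\,x^\hh Kx)=1$. Since $\|K\|\le1$, this forces $Kx=zx$, which contradicts $\rho(K)<1$.

The first lemma shows that the same polynomial also contains the spectral zeros.

\begin{lemma}\label{lem:K}
For an admissible system, the matrix $K:=P^{1/2}A_FP^{-1/2}$ belongs to $\K_{n,m}$, and the stable spectral zeros are the zeros of $p_K(z,z)$ in $\D$. Every $K\in\K_{n,m}$ arises in this way from an admissible system, which can be taken real if $K$ is real.
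\end{lemma}

\begin{proof}
By \eqref{center}, $I-KK^\hh=P^{1/2}BR_X^{-1}B^\hh P^{1/2}$, so $K\in\K_{n,m}$. With $G:=[A\ \ B]$ and $E:=[I\ \ 0]$ we have
\[
S(z)=\begin{bmatrix}0&G-zE\\ zG^\hh-E^\hh&W(0)\end{bmatrix},\qquad
W(X)=W(0)-G^\hh X(G-zE)-(zG^\hh-E^\hh)XE .
\]
Hence a block row and a block column operation replace $W(0)$ by $W(X)$ without changing $\det S(z)$. By \eqref{ldl} and \eqref{center}, the Schur complement of $W(X)$ in the resulting matrix is
\[
-(A_F-zI)P^{-1}(zA_F^\hh-I)-zBR_X^{-1}B^\hh=P^{-1/2}(K-2zI+z^2K^\hh)P^{-1/2}.
\]
It follows that
\begin{equation}\label{detS}
\det S(z)=(-1)^n\det R_X\cdot p_K(z,z).
\end{equation}
This computation uses only $W(X)\succ0$ and \eqref{center}.

Conversely, let $K\in\K_{n,m}$ and write $I-KK^\hh=BB^\hh$ with $B\in\mathbb C^{n\times m}$. The pair $(K,B)$ is controllable, because a left eigenvector of $K$ that annihilates $B$ would belong to an eigenvalue of modulus one. By \eqref{nocircle} we can choose $\tau\in(-1,1)$ with $p_K(\tau,\tau)\ne0$. The Brunovsk\'y form \cite{Bru} of $(K-\tau I,B)$ provides an $F$ for which $K+BF-\tau I$ is nilpotent with $m$ Jordan blocks. Put $A:=K+BF$, let $X\succ0$ solve $X-A^\hh XA=I+F^\hh F$, and set
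\[
C:=F+B^\hh XA,\qquad D:=\tfrac12(I+B^\hh XB).
\]
Then \eqref{ldl} holds with $P=I$, $R_X=I$ and $A-BF=K$. So $W(X)\succ0$, and \eqref{center} and \eqref{detS} are satisfied.

If $Ax=\tau x$ and $Cx=0$, then $[0\ \ x^\tp\ \ 0]^\tp$ is a null vector of the invertible matrix $S(\tau)$, and so $x=0$. Thus $C$ is injective on the $m$-dimensional eigenspace of the only eigenvalue of $A$. The system is therefore observable with $\rank C=m$. Hence it is admissible, and $X$ is its analytic center. For real $K$ all choices can be made real.
\end{proof}

In view of this lemma we speak of the stable spectral zeros of $K$. Next we pass to inner functions. Given $K\in\K_{n,m}$, we factor $I-KK^\hh=\hat B\hat B^\hh$ and complete $[K\ \ \hat B]$ to a unitary matrix. Then \eqref{real} defines an $m\times m$ inner function $\theta$ of degree $n$ with $\|\theta(0)\|<1$. By Section~\ref{sec:inner}, every such function is obtained from some $K\in\K_{n,m}$.

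\begin{lemma}\label{lem:theta}
The function $\Theta(z):=z\theta(z)$ satisfies
\begin{equation}\label{loewner}
\det\frac{\Theta(z)-\Theta(w)}{z-w}=\frac{\kappa\,p_K(z,w)}{\det(I-zK^\hh)\det(I-wK^\hh)}.
\end{equation}
In particular, the eigenvalues of $K$ are the zeros of $\det\theta$ in $\D$, and the stable spectral zeros are the zeros of $\det\Theta'$ in $\D$.
\end{lemma}

\begin{proof}
Replacing $w$ by $1/\bar w$ in \eqref{kernel} and using $\theta(1/\bar w)^\hh=\theta(w)^{-1}$, we get
\[
\theta(z)-\theta(w)=(z-w)\,\hat B^\hh(I-zK^\hh)^{-1}(wI-K)^{-1}\hat B\,\theta(w).
\]
Therefore
\[
\frac{\Theta(z)-\Theta(w)}{z-w}=\Big(I_m+z\hat B^\hh(I-zK^\hh)^{-1}(wI-K)^{-1}\hat B\Big)\theta(w).
\]
We take determinants and use $\det(I+YZ)=\det(I+ZY)$, formula \eqref{dettheta}, and the identity
\[
(wI-K)(I-zK^\hh)+z\hat B\hat B^\hh=(z+w)I-K-zwK^\hh .
\]
This gives \eqref{loewner}. The last assertions are the cases $w=0$ and $w\to z$.
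\end{proof}

Determinants of the form $p_K$ also describe distinguished varieties in the symmetrized bidisk \cite{PS}. We need their behavior under a bilinear change of variable.

\begin{lemma}\label{lem:moeb}
For $K\in\K_{n,m}$ and $0\le r<1$ there is a matrix $K_r\in\K_{n,m}$ such that, for $z,w\in\overline\D$,
\[
p_{K_r}(z,w)=0\iff p_K(\varphi_r(z),\varphi_r(w))=0 .
\]
\end{lemma}

\begin{proof}
Let $Y:=(1+r^2)I+r(K+K^\hh)\succ0$, $Z:=K+2rI+r^2K^\hh$ and $K_r:=Y^{-1/2}ZY^{-1/2}$. The equivalence follows from
\[
(1-rz)(1-rw)\Big[(\varphi_r(z)+\varphi_r(w))I-K-\varphi_r(z)\varphi_r(w)K^\hh\Big]
=(z+w)Y-Z-zwZ^\hh .
\]
The matrix
\[
\begin{bmatrix}Y&Z\\Z^\hh&Y\end{bmatrix}
=\begin{bmatrix}I&rI\\rI&I\end{bmatrix}
\begin{bmatrix}I&K\\K^\hh&I\end{bmatrix}
\begin{bmatrix}I&rI\\rI&I\end{bmatrix}
\]
is positive semidefinite of rank $n+m$. Hence $\|K_r\|\le1$ and $\rank(I-K_rK_r^\hh)=m$. Finally, if $K_rx=zx$ with $x\neq0$ and $|z|=1$, then $K_r^\hh x=\bar zx$. This gives $p_{K_r}(z,z)=0$, in contradiction to \eqref{nocircle} for $K$.
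\end{proof}

\section{Bounds for the stability margin}\label{sec:bounds}

\subsection{The single-input case}

For $m=1$ the function $\Theta$ is a Blaschke product of degree $n+1$. Its zeros are the origin and the eigenvalues of $A_F$, and its critical points in $\D$ are $\mu_1,\dots,\mu_n$. The two sets are linked by the following result, which is proved in Appendix~\ref{app}.

\begin{theorem}\label{thm:bisector}
Let $\Theta$ be a nonconstant finite Blaschke product, and let $\Theta(z_1)=\Theta(z_2)$ for two distinct points $z_1,z_2\in\D$. Then each of the two closed half-planes of $\D$ bounded by the hyperbolic perpendicular bisector of $z_1$ and $z_2$ contains a critical point of $\Theta$.
\end{theorem}

For $\mu\in\D$, let
\[
\mathcal D(\mu):=\{z:\ (1+|\mu|^2)|z|^2\le2\Re(\bar\mu z)\}.
\]
This is the closed disk that has the segment from $0$ to $2\mu/(1+|\mu|^2)$ as a diameter.

\begin{theorem}\label{thm:siso}
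Consider an admissible system with $m=1$ and stable spectral zeros $\mu_1,\dots,\mu_n$. Every eigenvalue of $A_F$ lies in at least one of the disks $\mathcal D(\mu_j)$, and none lies in the interior of all of them. In particular, if $|\mu_j|\le r<1$ for all $j$, then
\begin{equation}\label{sisobound}
\rho(A_F)\le\frac{2r}{1+r^2}.
\end{equation}
\end{theorem}

\begin{proof}
The origin is a boundary point of every disk, so let $\lambda\ne0$ be an eigenvalue. By Lemmas~\ref{lem:K} and \ref{lem:theta}, $\Theta(\lambda)=\Theta(0)$. The bisector of $0$ and $\lambda$ is the set of all $\mu\in\D$ with $|\varphi_\mu(\lambda)|=|\mu|$. By Theorem~\ref{thm:bisector} there are $j$ and $k$ with
\[
|\varphi_{\mu_j}(\lambda)|\le|\mu_j|,\qquad |\varphi_{\mu_k}(\lambda)|\ge|\mu_k| .
\]
Both assertions now follow from the identity
\[
|\lambda-\mu|^2-|\mu|^2|1-\bar\mu\lambda|^2=(1-|\mu|^2)\big((1+|\mu|^2)|\lambda|^2-2\Re(\bar\mu\lambda)\big).
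\]
The bound \eqref{sisobound} holds because $2t/(1+t^2)$ increases on $[0,1]$.
\end{proof}

\begin{remark}
By Walsh's theorem \cite{Wal}, the critical points of $\Theta$ in $\D$ lie in the hyperbolic convex hull of its zeros. Hence $\rho(A_F)\ge\max_j|\mu_j|$ for $m=1$. Together with \eqref{sisobound}, this shows that for one input $A_F$ is nilpotent if and only if the Riccati closed loop is nilpotent.
\end{remark}

\subsection{The multi-input case}

For general $m$ we factor the matrix polynomial $2zI-K-z^2K^\hh$. For this we use the equation $H+KH^{-1}K^\hh=2I$ and its monotone iteration, as in \cite{ERR}. We also use the resolvent bound of Davies and Simon \cite[Theorem~1]{DS}: if $M\in\mathbb C^{n\times n}$, and $z$ with $|z|\ge\|M\|$ has distance $d>0$ from the spectrum of $M$, then
\begin{equation}\label{DS}
\|(zI-M)^{-1}\|\le d^{-1}\cot\frac{\pi}{4n}.
\end{equation}

\begin{theorem}\label{thm:mimo}
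For an admissible system of order $n$ whose stable spectral zeros have modulus at most $r<1$, we have
\[
1-\rho(A_F)\ge\frac{(1-r)^2}{2}\tan^2\frac{\pi}{4n}\ge\frac{\pi^2}{32}\,\frac{(1-r)^2}{n^2}.
\]
\end{theorem}

\begin{proof}
Let $K$ be as in Lemma~\ref{lem:K}, and set $H_0:=2I$ and $H_{k+1}:=2I-KH_k^{-1}K^\hh$. Since $\|K\|\le1$, induction gives $I\preceq H_{k+1}\preceq H_k$. The limit $H\succeq I$ solves $H+KH^{-1}K^\hh=2I$. The matrix $M:=KH^{-1}$ then satisfies $\|M\|\le1$ and
\[
2zI-K-z^2K^\hh=(zI-M)H(I-zM^\hh).
\]
Every eigenvalue of $M$ is thus a zero of $p_K(z,z)$ in $\overline\D$. By \eqref{nocircle} it is a stable spectral zero, and so $\rho(M)\le r$.

Choose a unit vector $x$ and $|z|=1$ with $Kx=\rho(K)zx$. Dividing the factorization by $z$, we obtain
\[
2(1-\rho(K))=x^\hh(I-\bar zM)H(I-zM^\hh)x\ge\|(\bar zI-M^\hh)x\|^2 .
\]
The claim follows from \eqref{DS}, applied to $M^\hh$ and $\bar z$.
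\end{proof}

\section{Extremal examples}\label{sec:ex}

By Lemmas~\ref{lem:K} and \ref{lem:theta}, any inner function $\theta$ with $\|\theta(0)\|<1$ yields an admissible system together with its analytic center. No optimization problem has to be solved.

\subsection{The single-input case}

\begin{example}\label{ex:siso}
For $\mu\in\D$ and $n\ge1$, let
\[
\Theta(z):=\varphi_\nu\big(\varphi_\mu(z)^{n+1}\big),\qquad \nu:=(-\mu)^{n+1}.
\]
Then $\Theta(0)=0$, and all critical points in $\D$ are equal to $\mu$. The function $\theta=\Theta/z$ gives a system of order $n$ with $\mu_1=\dots=\mu_n=\mu$. The eigenvalues of its matrix $A_F$ are
\[
\frac{\mu(1-\omega)}{1-|\mu|^2\omega},\qquad \omega^{n+1}=1,\quad\omega\ne1 .
\]
For odd $n$ we may take $\omega=-1$, and \eqref{sisobound} holds with equality for $r=|\mu|$.
\end{example}

These examples in fact exhaust the possible eigenvalues, up to taking the closure.

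\begin{corollary}
Let $\Omega\subset\D$ be compact and connected. Consider all admissible single-input systems, of any order, whose stable spectral zeros lie in $\Omega$. The closure of the set of all eigenvalues of their matrices $A_F$ is $\bigcup_{\mu\in\Omega}\partial\mathcal D(\mu)$.
\end{corollary}

\begin{proof}
Let $\lambda$ be such an eigenvalue. By Theorem~\ref{thm:siso}, the function $\mu\mapsto(1+|\mu|^2)|\lambda|^2-2\Re(\bar\mu\lambda)$ takes a nonpositive and a nonnegative value on $\Omega$, so it vanishes somewhere on $\Omega$. Hence $\lambda$ belongs to the union, which is compact. Conversely, the eigenvalues in Example~\ref{ex:siso}, taken over all $n$, are dense in $\partial\mathcal D(\mu)$.
\end{proof}

\subsection{The multi-input case}

We now construct a $2\times2$ inner function for which $\det\Theta'$ vanishes in $\D$ only at the origin, although $\det\theta$ has zeros very close to the unit circle. Fix an integer $L\ge3$ and put
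\[
s:=L^{-1/2},\qquad c:=\sqrt{1-s^2},\qquad \beta:=4c^2,\qquad
u:=\begin{bmatrix}s\\c\end{bmatrix},\qquad V(w):=I_2+(w-1)uu^\tp .
\]
Choose $\alpha,\gamma>0$ such that
\begin{align}
\sinh\alpha+\sinh\gamma&=\frac{5L+1}{4(L-1)},\label{c1}\\
(3L-\beta+\beta\cosh\alpha)\sinh\alpha&=(2+\beta+\beta\cosh\gamma)\sinh\gamma .\label{c2}
\end{align}
This is possible because, along the arc defined by \eqref{c1}, the difference of the two sides of \eqref{c2} has opposite signs at the endpoints $\alpha=0$ and $\gamma=0$.

The right-hand side of \eqref{c1} lies in $(5/4,2]$. Hence the right-hand side of \eqref{c2} is at most $2(6+4\sqrt5)<30$, while its left-hand side is at least $3L\sinh\alpha$. Thus
\begin{equation}\label{alpha}
\alpha\le\sinh\alpha\le10/L .
\end{equation}
With $a:=e^{-\alpha}$ and $b:=e^{-\gamma}$ we define
\begin{equation}\label{thetaL}
\theta(z):=\begin{bmatrix}1&0\\0&w^2\end{bmatrix}V(w)\Lambda(w),\qquad
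\Lambda(w):=\begin{bmatrix}\varphi_a(w)&0\\0&\varphi_{-b}(w)\end{bmatrix},\qquad w:=z^L .
\end{equation}
This function is inner of degree $5L$, and $\|\theta(0)\|\le\max(a,b)<1$.

\begin{theorem}\label{thm:deadbeat}
For every integer $L\ge3$, the function \eqref{thetaL} yields an admissible two-input system of order $n=5L$ whose stable spectral zeros are all equal to $0$ and for which
\[
1-\rho(A_F)\le 250/n^2 .
\]
\end{theorem}

\begin{proof}
Let $|z|=1$ and $x:=\Re w$. We have
\[
\pi_1:=\frac{w\varphi_a'(w)}{\varphi_a(w)}=\frac{\sinh\alpha}{\cosh\alpha-x},\qquad
\pi_2:=\frac{w\varphi_{-b}'(w)}{\varphi_{-b}(w)}=\frac{\sinh\gamma}{\cosh\gamma+x}.
\]
Differentiating the three factors of $\Theta(z)=\diag(z,z^{2L+1})V(w)\Lambda(w)$ gives
\[
z\Theta'(z)=\diag(z,z^{2L+1})\,V(w)\,\big(N+L\diag(\pi_1,\pi_2)\big)\,\Lambda(w),
\]
where
\[
N:=I+Luu^\tp+2Lyy^\hh,\qquad y:=V(w)^\hh e_2=e_2+(\bar w-1)cu .
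\]
The vector $y$ has norm one, with $|y_1|^2=2s^2c^2(1-x)$ and $|u^\tp y|=c$. Therefore
\[
N_{11}=2+\beta-\beta x,\qquad N_{22}=3L-\beta+\beta x,\qquad \det N=1+3L+2L^2s^2=5L+1 .
\]
It follows that
\begin{align*}
\frac{z^2\det\Theta'(z)}{\det\Theta(z)}
&=\det N+L\pi_1N_{22}+L\pi_2N_{11}+L^2\pi_1\pi_2\\
&=5L+1-L\beta(\sinh\alpha+\sinh\gamma)+L^2\pi_1\pi_2\\
&\qquad+\frac{L(3L-\beta+\beta\cosh\alpha)\sinh\alpha}{\cosh\alpha-x}
+\frac{L(2+\beta+\beta\cosh\gamma)\sinh\gamma}{\cosh\gamma+x}.
\end{align*}
Since $L\beta=4(L-1)$, the constant terms cancel by \eqref{c1}. The last two numerators agree by \eqref{c2}. The whole expression is thus a positive constant divided by
\[
(\cosh\alpha-x)(\cosh\gamma+x)=\frac{(w-a)(1-aw)(w+b)(1+bw)}{4ab\,w^2}.
\]
As $\det\Theta(z)=z^{3L+2}\varphi_a(w)\varphi_{-b}(w)$, we arrive at
\[
\det\Theta'(z)=\frac{\mathrm{const}\cdot z^{5L}}{(1-az^L)^2(1+bz^L)^2}
\]
on the unit circle, and hence identically. So all stable spectral zeros are $0$.

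On the other hand, $a^{1/L}$ is a zero of $\det\theta$ and therefore an eigenvalue of $A_F$. By \eqref{alpha}, $1-a^{1/L}\le\alpha/L\le10/L^2=250/n^2$.
\end{proof}

To obtain the factors $(1-r)^2$ and $n^{-2}$ at the same time, we move the spectral zeros of this example to $r$ by means of Lemma~\ref{lem:moeb}.

\begin{lemma}\label{lem:allr}
Let $L\ge201$ be odd and let $0\le r<1$. There is a matrix in $\K_{5L,2}$ whose stable spectral zeros have modulus at most $r$ and whose spectral radius is at least $1-12300\,(1-r)^2/L^2$.
\end{lemma}

\begin{proof}
Let $K$ belong to \eqref{thetaL}. For $r<1/2$ we take $K$ itself, so assume $r\ge1/2$. We shall find $\zeta\in(0,1)$ with
\begin{equation}\label{goal}
\det\big(\Theta(\zeta)-\Theta(-r)\big)=0,\qquad 1-\zeta\le12300\,(1-r)/L^2 .
\end{equation}
This suffices. Indeed, \eqref{loewner} then gives $p_K(\zeta,-r)=0$. By Lemma~\ref{lem:moeb}, all stable spectral zeros of $K_r$ equal $r$. Since $\varphi_r(0)=-r$, the number $\lambda=\varphi_r^{-1}(\zeta)$ is an eigenvalue of $K_r$, and
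\[
1-\lambda=\frac{(1-r)(1-\zeta)}{1+r\zeta}\le(1-r)(1-\zeta).
\]

\emph{Existence of $\zeta$.} From \eqref{c1} and \eqref{alpha} we have $a\ge0.95$, $1-a^2\le20/L$ and $\sinh\gamma\ge1.2$, so that $b<1/2$. Written out,
\[
\Theta(z)=z\begin{bmatrix}(c^2+s^2w)\varphi_a(w)&sc(w-1)\varphi_{-b}(w)\\
sc\,w^2(w-1)\varphi_a(w)&w^2(s^2+c^2w)\varphi_{-b}(w)\end{bmatrix}.
\]
At $z=-r$ we have $w=-t$ with $t:=r^L$, because $L$ is odd. Then $\Theta_{11}(-r)\ge r(1-2/L)a\ge0.4$. Moreover $\Theta_{22}(-r)\le1/4$, since this entry is negative for $t>1/2$ and its modulus never exceeds $t^2$. For $z\in[a^{1/L},1]$ we have $\Theta_{22}(z)\ge w^5\ge3/4$. On this interval the real matrix $T(z):=\Theta(z)-\Theta(-r)$ therefore satisfies
\[
T_{22}\ge1/2,\qquad |T_{12}|\le3s,\qquad|T_{21}|\le3s .
\]
At the left endpoint $\Theta_{11}$ vanishes, so there $\det T\le-0.2+9/L<0$. At the right endpoint $\det T=\det(I-\Theta(-r))>0$, because $\|\Theta(-r)\|<1$. Hence $T(\zeta)$ is singular for some $\zeta\in(a^{1/L},1)$. By its second row, it has a null vector $\xi=[1\ \ \xi_2]^\tp$ with $|\xi_2|\le6s$.

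\emph{Distance of $\zeta$ from $1$.} Since $\Theta(\zeta)\xi=\Theta(-r)\xi$, the quantity
\[
\ell:=\|\xi\|^2-\|\Theta(-r)\xi\|^2=\|\xi\|^2-\|\Theta(\zeta)\xi\|^2
\]
can be estimated in two ways. Put $\eta:=\Lambda(-t)\xi$ and $\chi:=V(-t)\eta$. Then $|u^\tp\eta|\le7s$, $|\chi_2|\le8s$ and $\chi_1^2\le\|\xi\|^2\le2$. Using $1-t^2\le2L(1-r)$, we bound the loss in each of the three factors of $\Theta(-r)$:
\begin{align*}
\|\xi\|^2-\|\eta\|^2&=(1-t^2)\Big(\frac{1-a^2}{(1+at)^2}+\frac{1-b^2}{(1-bt)^2}\,\xi_2^2\Big)
\le(1-t^2)\,\frac{20+3\cdot36}{L}\le256(1-r),\\
\|\eta\|^2-\|\chi\|^2&=(1-t^2)(u^\tp\eta)^2\le98(1-r),\\
\|\chi\|^2-\|\Theta(-r)\xi\|^2&=(1-r^2)\chi_1^2+(1-r^{4L+2})\chi_2^2\le261(1-r).
\end{align*}
Thus $\ell\le615(1-r)$.

At $z=\zeta$ we have $w=\zeta^L\in(a,1)$. All factors of $\Theta(\zeta)$ are contractions, so
\[
\ell\ge1-\varphi_a(w)^2=\frac{(1-a^2)(1-w^2)}{(1-aw)^2}\ge\frac{1-w^2}{1-a^2}\ge\frac{L^2}{20}(1-\zeta).
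\]
In the last step we used $1-w^2\ge2Lw^2(1-\zeta)\ge L(1-\zeta)$. The two estimates of $\ell$ give \eqref{goal}.
\end{proof}

We can now prove the statements announced in the introduction.

\begin{theorem}
Let $0\le r<1$. Then \eqref{main1} holds for all $n\ge1$, and \eqref{main2} holds with $c_0=5\cdot10^6$ for all $m\ge2$ and $n\ge2m$.
\end{theorem}

\begin{proof}
Formula \eqref{main1} follows from Theorem~\ref{thm:siso} and Example~\ref{ex:siso}. The lower bound in \eqref{main2} follows from Theorem~\ref{thm:mimo}.

For the upper bound put $n_0:=n-m+2\ge n/2$. If $n_0\ge1005$, let $L$ be the largest odd integer with $5L\le n_0$. Then $L\ge201$ and $L\ge n/20$. The direct sum of the matrix from Lemma~\ref{lem:allr} and a zero matrix of size $m-2$ lies in $\K_{5L+m-2,m}$, and its additional stable spectral zeros are $0$. Its margin is at most $12300\cdot400\,(1-r)^2/n^2$.

If $n_0<1005$, then $n<2010$, and we take $K=\frac{2r}{1+r^2}I_m$. Its stable spectral zeros equal $r$, and its margin is at most $(1-r)^2\le2010^2(1-r)^2/n^2$. In both cases Lemma~\ref{lem:K} supplies an admissible system.
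\end{proof}

\section{Concluding remarks}

The closed loop at the discrete-time analytic center is always asymptotically stable, but the margin that the spectral zeros guarantee depends on the number of inputs. For one input the worst case over all orders is exactly $(1-r)^2/(1+r^2)$. For any fixed number $m\ge2$ of inputs it decays like $n^{-2}$, even when the Riccati closed loop is nilpotent. We have made no attempt to optimize $c_0$. The best constants in \eqref{main2} remain undetermined, as does the exact single-input bound for a fixed even order.

\appendix
\section{A bisector theorem for finite Blaschke products}\label{app}

Here we prove Theorem~\ref{thm:bisector}. We use the conformal metric induced by $\Theta$, as in \cite{Hei}, and compare it with its mirror image, as in the method of moving planes \cite{GNN}. The comparison shows that all coincidences of $\Theta$ at mirror points have the same orientation. A winding number then shows that there are none.

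\subsection{Transformation to the half-plane}

Let $\Theta$ have degree $n+1$. Since $\Theta$ is not injective, $n\ge1$. Suppose that one of the two closed half-planes contains no critical point. Map $\D$ conformally onto the upper half-plane so that the bisector becomes the imaginary axis and this half-plane becomes the part $\Re z\le0$. Write
\[
z^*:=-\bar z,\qquad Q:=\{z:\ \Re z<0,\ \Im z>0\}.
\]
The points $z_1,z_2$ become a pair $z_0,z_0^*$ with $z_0\in Q$.

We also map the target disk onto the upper half-plane, in such a way that the transformed function $g$ has a pole at $\infty$. Then $g$ is a real rational function of degree $n+1$ that maps the upper half-plane into itself. After an affine normalization of the target it has the form
\[
g(z)=z-\sum_{j=1}^n\frac{\gamma_j}{z-x_j},
\]
with $\gamma_j>0$ and distinct real $x_j$. By assumption, $g(z_0)=g(z_0^*)$.

With $q(z):=\prod_j(z-x_j)$ and $q_j(z):=q(z)/(z-x_j)$, we define
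\[
h(z,w):=q(z)q(w)\,\frac{g(z)-g(w)}{z-w}=q(z)q(w)+\sum_{j=1}^n\gamma_jq_j(z)q_j(w).
\]
This real symmetric polynomial equals $z^nw^n$ plus terms of lower total degree, and $h(z,\bar z)>0$ for all $z\in\mathbb C$. In particular, $h(z,z)=q(z)^2g'(z)$ has no real zeros. Hence
\begin{equation}\label{crit}
h(z,z)=\prod_{j=1}^n(z-\nu_j)(z-\bar\nu_j),
\end{equation}
where the $\nu_j$ are the critical points of $g$ in the upper half-plane. Our supposition says that $\Re\nu_j>0$ for all $j$.

\subsection{Comparison with the mirror image}

For $\Im z>0$, let $\sigma(z):=|g'(z)|/\Im g(z)$.

\begin{lemma}\label{lem:mirror}
If $\Re\nu_j>0$ for all $j$, then $\sigma(z^*)<\sigma(z)$ for all $z\in Q$.
\end{lemma}

\begin{proof}
We have $\sigma(z)=\psi(z)/\Im z$ with $\psi(z):=|h(z,z)|/h(z,\bar z)$. The function $\psi$ is continuous on $\mathbb C$, equals $1$ on the real axis, tends to $1$ at infinity, and is positive on $\overline Q$. Hence the quotient $\psi(z^*)/\psi(z)$ is continuous on $\overline Q$, equals $1$ on $\partial Q$, and tends to $1$ at infinity.

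Let $v$ be the logarithm of this quotient on the connected open set $Q':=Q\setminus\{\nu_1^*,\dots,\nu_n^*\}$. It tends to $-\infty$ at the removed points. Away from the critical points, $\ln|g'|$ is harmonic, and so $\Delta\ln\sigma=-\Delta\ln\Im g=\sigma^2$. Consequently
\[
\Delta v=\sigma(z^*)^2-\sigma(z)^2=\sigma(z)^2(e^{2v}-1)\qquad\text{on }Q'.
\]
If $v$ were positive somewhere, it would attain a positive maximum in $Q'$. At that point $\Delta v>0$, which is impossible. Thus $v\le0$.

The equation can be written as $\Delta v-kv=0$ with the continuous coefficient $k:=\sigma^2(e^{2v}-1)/v\ge0$. Since $v$ is not constant, Hopf's strong maximum principle shows that $v$ does not attain the value $0$ in $Q'$. At the removed points the assertion is clear.
\end{proof}

\subsection{The winding number}

\begin{proof}[Proof of Theorem~\ref{thm:bisector}]
Consider $f(z):=h(z,z^*)$. On $Q$ it differs from $g(z)-g(z^*)$ by a continuous factor without zeros, and $f(z_0)=0$.

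At any zero $z\in Q$ of $f$ we have $\Im g(z)=\Im g(z^*)$, so Lemma~\ref{lem:mirror} gives $|g'(z)|>|g'(z^*)|$. The Jacobian determinant of the planar map $z\mapsto g(z)-g(z^*)$ is $|g'(z)|^2-|g'(z^*)|^2$, which is therefore positive there. Hence every zero of $f$ in $Q$ is isolated and has index $+1$.

Now consider the domain $\{z\in Q:\ \Im z>\varepsilon,\ |z|<\varrho\}$, which contains $z_0$ when $\varepsilon>0$ is small and $\varrho$ is large. We exclude the at most countably many $\varepsilon$ for which $f$ has a zero in $Q$ with $\Im z=\varepsilon$. The positively oriented boundary consists of three pieces, and we estimate the change of $\arg f$ along each of them.

\begin{enumerate}
\item On the horizontal piece, $f(x+\imath\varepsilon)=h(x+\imath\varepsilon,-x+\imath\varepsilon)$ is even in $x$, because $h$ is symmetric. It is thus a polynomial of degree $n$ in the real variable $x^2$. Each linear factor changes its argument by at most $\pi$, so the total change is at most $n\pi$.

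\item On the vertical piece, which is traversed upward, \eqref{crit} gives
\[
f(\imath y)=h(\imath y,\imath y)=\prod_{j=1}^n\big(|\nu_j|^2-y^2-2\imath y\,\Re\nu_j\big)\ne0 .
\]
As $y$ runs from $0$ to $\infty$, each factor passes through the lower half-plane, and its argument goes from $0$ to $-\pi$. The total change therefore tends to $-n\pi$ as $\varepsilon\to0$ and $\varrho\to\infty$.

\item On the circular piece, $f(z)=(-1)^n\varrho^{2n}(1+O(1/\varrho))$. The change tends to $0$ as $\varrho\to\infty$, uniformly in $\varepsilon$.
\end{enumerate}

For small $\varepsilon$ and large $\varrho$, the sum of the three changes is less than $2\pi$. But this sum equals $2\pi$ times the number of zeros of $f$ in the domain, and $z_0$ is one of them. This contradiction proves the theorem.
\end{proof}

\end{document}
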